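\documentclass[american]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{Random Matching with Distinct Objects:\\ An Impossibility for Large Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mechanisms that use rankings of a set $O$ of objects to assign each agent $d$ distinct objects at random, as in course allocation. Under unit demand, the conflict among SD efficiency, equal treatment of equals, and strategyproofness vanishes as a market is replicated. We show that it persists whenever $2\leq d\leq|O|-2$. There is an absolute constant $\varepsilon>0$ and, for each such $d$ and $O$, a market with the following property. In every large replica, any mechanism that is within $\varepsilon$ of efficiency and equal treatment lets some agent, at some preference profile, gain more than $1/100$ of an object by misreporting. The range of $d$ is exact. If $d\geq2$, $|O|\geq d+4$, and the mechanism must be SD efficient and envy free, there are markets in which the unavoidable gain is arbitrarily close to a whole object and the misreport is a stochastic dominance improvement.
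\end{abstract}

\section{Introduction}

Harvard Business School long filled its elective courses with a draft. Its students learned that an early pick is wasted on a favorite course that will still be open later, and that it is better spent on a course that will fill \citep{BC12}. This is worthwhile however many students there are, because a student can take each course only once. The same restriction applies when workers are assigned to several projects or referees to several papers. We ask whether a better mechanism can remove the incentive to misreport, at least when the market is large.

When each agent needs one object, the answer is yes. \citet{BM01} prove that with four or more agents, no mechanism is strategyproof, treats equals equally, and is efficient in the sense of stochastic dominance (SD). But this is a small market phenomenon. Their probabilistic serial mechanism (PS) is efficient and envy free, and the gain from manipulating it vanishes as capacities grow, whatever the other agents report \citep{KM10}. \citet{CK10} and \citet{LP16} show that PS and many other mechanisms have a common large market limit.

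\citet{ST26} study a model in which each agent demands $d$ distinct objects from a set $O$, and objects have minimums as well as capacities. For $d=1$, their Minimums Probabilistic Serial mechanism (MPS) is SD efficient, envy free, and weak strategyproof. For larger $d$, they note that weak strategyproofness is lost. Indeed, \citet{K09} shows that no mechanism has all three properties under multi-unit demand. His example has two agents and one copy of each object, so one may hope that this too is a small market phenomenon.

We show that it is not. Suppose $2\leq d\leq|O|-2$. Theorem \ref{thm:main} gives a market in whose large replicas efficiency, equal treatment, and strategyproofness cannot hold even approximately. The tolerances are absolute constants. Inefficiency is measured per capita, so the designer is free to waste a small fraction of all seats. The market has no minimums, and for $d=2$ it needs only four objects. In the remaining cases, $d=1$ and $d=|O|-1$, MPS or its mirror image has vanishing gains from manipulation in every market (Proposition \ref{prop:positive}). Thus we determine exactly the demands to which the unit demand guarantees extend in large markets.

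We give two further results. First, in the markets of Theorem \ref{thm:main}, every approximately efficient and envy free mechanism is discontinuous: one report can move another agent's lottery by a constant (Corollary \ref{cor:regular}). Second, when $d\geq2$ and $|O|\geq d+4$, exact efficiency and envy freeness can force a failure of weak strategyproofness that is worth almost a whole object (Theorem \ref{thm:whole}). \citet[Theorem 2]{ST26} state that MPS itself is envy free for general $d$. Appendix \ref{sec:MPS} gives a counterexample to that statement, which does not affect their unit demand results.

The closest earlier result is due to \citet{Nguyen26}, who studies unit demand when objects share resources. He shows that manipulation gains vanish when a polymatroid supply constraint is scaled up proportionally. He also shows that gains can persist under every SD efficient and envy free mechanism, either because supply is not a polymatroid or because a joint quota leaves a few residual seats. Our markets have separate capacities that grow proportionally, so the obstacle lies in demand. In addition, Theorem \ref{thm:main} assumes only equal treatment in place of envy freeness, and it allows constant errors in every axiom.

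Several papers obtain positive results for large multi-unit markets. \citet{AB19} show that envy freeness implies approximate strategyproofness in expectation over independently drawn reports. \citet{Hashimoto18} approximates continuum mechanisms by incentive compatible ones when types are drawn at random. \citet{EEV26} obtain approximate ex post incentives at profiles near a limiting economy that the designer knows in advance. Our axioms, like the guarantee of \citet{KM10}, apply at every profile. \citet{NTV25} obtain strong incentive guarantees in a model where agents rank bundles and dominance refers to those rankings, which gives a different notion of efficiency.

Eating mechanisms under constraints are developed by \citet{BCKM13}, \citet{FSZ18}, \citet{Bojko20}, and \citet{Balbuzanov22}. Other impossibilities for small multi-unit markets appear in \citet{Aziz14} and \citet{KSY23}. Our proof uses the trading arguments and chains of profiles of \citet{BM01}, and the misreports are of the kind documented by \citet{BC12}. The idea that separated efficient and envy free outcomes can rule out a continuous rule comes from \citet{BMSY17}, who divide bads under cardinal utilities.

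\section{Model}

We use the model of \citet{ST26}. A \textbf{market} consists of $N$ agents, a set $O$ of objects, an integer demand $1\leq d<|O|$, and an integer minimum $m_j\geq0$ and capacity $1\leq c_j\leq N$ for each $j\in O$. A \textbf{random allocation} is a matrix $\mu\in[0,1]^{N\times O}$ with
\[
\sum_{j}\mu_{ij}=d\quad\forall i,\qquad\qquad m_j\leq\sum_i\mu_{ij}\leq c_j\quad\forall j.
\]
We assume that one exists. These matrices are exactly the marginals of lotteries over deterministic allocations that respect the quotas and give everyone $d$ distinct objects \citep{BCKM13,ST26}. We call row $\mu_i$ the lottery of agent $i$. For a vector $p$ and a set $S$, write $p(S)=\sum_{j\in S}p_j$.

Each agent $i$ has a strict ranking $\succ_i$ of $O$. A \textbf{mechanism} $f$ maps each profile of rankings to a random allocation. The \textbf{$r$-replica} of a market has the same $O$ and $d$, while the number of agents and all minimums and capacities are multiplied by $r$. Every profile of rankings is allowed in the replica.

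An \textbf{upper set} of $\succ_i$ consists of the $k$ best objects, for some $1\leq k\leq|O|$. The \textbf{gain} to $i$ from receiving lottery $p$ in place of $q$ is
\[
G_i(p,q)=\max\{p(U)-q(U):U\text{ is an upper set of }\succ_i\}.
\]
It is nonnegative, since $p(O)=q(O)$. Summation by parts shows that it is the supremum of her expected utility gain over additive utilities with object values in $[0,1]$ that agree with $\succ_i$. First order stochastic dominance, written $p\geq_i^{FOSD}q$, means $G_i(q,p)=0$.

\begin{defn}
Let $\varepsilon\geq0$. A random allocation $\mu$ is
\begin{itemize}
\item \textbf{$\varepsilon$-efficient} if every random allocation $\nu$ with $\nu_i\geq_i^{FOSD}\mu_i$ for all $i$ has $\frac1N\sum_iG_i(\nu_i,\mu_i)\leq\varepsilon$;
\item \textbf{$\varepsilon$-envy free} if $G_i(\mu_k,\mu_i)\leq\varepsilon$ for all agents $i,k$;
\item \textbf{$\varepsilon$-symmetric} if $G_i(\mu_k,\mu_i)\leq\varepsilon$ whenever $i$ and $k$ have the same ranking.
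\end{itemize}
A mechanism has one of these properties if its allocation has it at every profile. A mechanism is \textbf{$\varepsilon$-strategyproof} if $G_i(f_i(\succ_i',\succ_{-i}),f_i(\succ))\leq\varepsilon$ for all $\succ$, $i$, and $\succ_i'$.
\end{defn}

At $\varepsilon=0$ these are SD efficiency, envy freeness, equal treatment of equals, and strategyproofness. A mechanism is \textbf{weak strategyproof} if no misreport gives an agent a different lottery that stochastically dominates her truthful one.

\section{A market with two outcomes}
\label{sec:example}

Our construction rests on a market in which two different patterns of scarcity each sustain themselves.

\begin{example}
\label{exa:two}
Let $d=2$ and $O=\{1,2,3,4\}$. There are $1000$ agents and no minimums, and the capacities are $(72,396,635,1000)$. There are three types of agents:
\begin{align*}
A\ (600\text{ agents})&:\ 1\succ4\succ3\succ2\\
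B\ (300\text{ agents})&:\ 2\succ1\succ4\succ3\\
C\ (100\text{ agents})&:\ 3\succ2\succ4\succ1.
\end{align*}
With $\eta=17/700$, both of the following are SD efficient and envy free:
\[
\begin{array}{c|cccc}
\mu^L&1&2&3&4\\ \hline
A&.12&0&.88&1\\
B&0&.99&.01&1\\
C&0&.99&1&.01
\end{array}
\qquad\qquad
\begin{array}{c|cccc}
\mu^H&1&2&3&4\\ \hline
A&.08&\eta&.92-\eta&1\\
B&.08&1&0&.92\\
C&0&.79+\eta&1-\eta&.21
\end{array}
\]
\end{example}

In $\mu^L$, object 3 has spare seats. Type $C$ is sure of her favorite and competes on equal terms for object 2, so type $B$ is rationed there. Type $B$ gets none of object 1. This leaves more of it for type $A$, who needs less of object 3. That is why object 3 has spare seats.

In $\mu^H$, type $B$ is sure of her favorite and competes on equal terms for object 1. This pushes type $A$ onto object 3, which fills. Type $C$ now has a scarce favorite and receives less of object 2. That is why type $B$ is sure of her favorite.

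Two outcomes are not yet an impossibility, since a mechanism can pick one of them, or pick an allocation that is not envy free. We therefore add two types,
\[
V:\ 2\succ3\succ4\succ1\qquad\text{and}\qquad W:\ 1\succ2\succ3\succ4.
\]
An agent of type $C$ can put her second choice first by reporting $V$, and an agent of type $B$ can do so by reporting $W$. If most of the $C$ agents report $V$, the mechanism must deny object 1 to type $B$, as in $\mu^L$. If enough $B$ agents report $W$, it must let type $B$ share object 1, as in $\mu^H$. We start from each of these profiles and return the agents to their true reports one at a time. Approximate strategyproofness preserves the pattern at every step. The two paths end at the same profile, which is a contradiction.

\section{Limits of large markets}

We now state our main result.

\begin{thm}
\label{thm:main}
There is an absolute constant $\varepsilon>0$ with the following property. Whenever $2\leq d\leq|O|-2$, there is a market with objects $O$, demand $d$, and no minimums such that, for every $r\geq1/\varepsilon$, no mechanism for the $r$-replica is $\varepsilon$-efficient, $\varepsilon$-symmetric, and $\frac1{100}$-strategyproof.
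\end{thm}
\begin{proof}
Appendix \ref{proof:main}.
\end{proof}

For $d=2$ and $|O|=4$, the quotas are those of Example \ref{exa:two}. The constant $\varepsilon$ is small, and we have not optimized it or the constant $1/100$. The main difficulty in the proof is that the paths have length proportional to $r$, while each step is allowed a constant error. We use efficiency and the capacity constraints to restore the same inequality after every step, so the errors do not accumulate.

Theorem \ref{thm:main} can also be read as a lower bound on waste. In these markets, every strategyproof mechanism that treats equals equally has a profile at which the average agent can gain more than $\varepsilon$ with no one made worse off.

A common route to large market incentives is to combine envy freeness with the assumption that one agent has little effect on the others; see \citet{LP16}. Call $f$ \textbf{$\varepsilon$-regular} if $G_k(f_k(\succ_i',\succ_{-i}),f_k(\succ))\leq\varepsilon$ for all $\succ$, all $i\neq k$, and all $\succ_i'$. This route is closed.

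\begin{cor}
\label{cor:regular}
For a sufficiently small absolute constant $\varepsilon>0$ and every $r\geq1/\varepsilon$, no mechanism for the $r$-replica of a market in Theorem \ref{thm:main} is $\varepsilon$-efficient, $\varepsilon$-envy free, and $\varepsilon$-regular.
\end{cor}
\begin{proof}
Appendix \ref{proof:main}.
\end{proof}

The corollary makes no assumption about incentives. In these markets, any redesign of MPS that is efficient and envy free must let a single report move someone else's lottery by a constant.

\subsection{Weak strategyproofness}

The misreport in Theorem \ref{thm:main} may be worth little, and it may help only for some cardinal utilities. Under exact efficiency and envy freeness, two more objects remove both qualifications.

\begin{thm}
\label{thm:whole}
Let $d\geq2$, $|O|\geq d+4$, and $0<\delta<1$. There is a market with objects $O$, demand $d$, and no minimums such that the following holds for all sufficiently large $r$. For every SD efficient and envy free mechanism $f$ for the $r$-replica, there are $\succ$, $i$, and $\succ_i'$ with
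\[
f_i(\succ_i',\succ_{-i})\geq_i^{FOSD}f_i(\succ)\qquad\text{and}\qquad G_i\big(f_i(\succ_i',\succ_{-i}),f_i(\succ)\big)\geq1-\delta.
\]
\end{thm}
\begin{proof}
Appendix \ref{proof:whole}.
\end{proof}

For $d=2$, the truthful agent almost never receives her second choice. After misreporting, she receives her first choice for sure and her second choice with probability close to one. The construction has two groups of agents, at most one of which can obtain much of its second choice. A single member of either group can decide the matter in her group's favor.

\subsection{The remaining demands}

The range of $d$ in Theorem \ref{thm:main} cannot be enlarged, even with the help of minimums.

\begin{prop}
\label{prop:positive}
Let $d=1$ or $d=|O|-1$, and let $r\geq2$. The $r$-replica of any market has a mechanism that is SD efficient, envy free, weak strategyproof, and $\frac{|O|}{r-1}$-strategyproof.
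\end{prop}
\begin{proof}
Appendix \ref{proof:positive}.
\end{proof}

For $d=1$, the mechanism is MPS. For $d=|O|-1$, it uses MPS with reversed rankings to choose the one object that each agent goes without. The first three properties come from \citet{ST26}. Vanishing gains under unit demand are also known: \citet{Nguyen26} proves a sharper bound for polymatroid supply. We include a short proof for completeness.

Together, Theorem \ref{thm:main} and Proposition \ref{prop:positive} give a dichotomy. For fixed $O$ and $d$, the errors in efficiency, symmetry, and strategyproofness can be made to vanish under replication of every market if and only if $d\in\{1,|O|-1\}$.

\begin{rem}
The requirement that objects be distinct is essential. If agents may hold several copies of an object, eating over the time interval $[0,d]$ is SD efficient and envy free \citep{FSZ18}. For $r>d$, the argument in Appendix \ref{proof:positive} bounds the gain from manipulating it by $|O|d^2/(r-d)$.
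\end{rem}

\section{Conclusion}

Replication reconciles efficiency, equal treatment, and incentives when each agent receives one object or all but one. For every demand in between, there is a market in which it does not, and small constant violations of the axioms do not help. Our lower bounds concern mechanisms that elicit rankings of objects, and they concern the worst profile. A designer who knows roughly how preferences are distributed may avoid them. We do not know whether Theorem \ref{thm:main} extends to mechanisms that elicit cardinal utilities, or what the best constant in place of $1/100$ is.

\begin{thebibliography}{99}

\bibitem[Azevedo and Budish(2019)]{AB19}
Azevedo, E. M., and Budish, E. (2019). Strategy-proofness in the large. \emph{Review of Economic Studies}, 86(1), 81--116.

\bibitem[Aziz(2014)]{Aziz14}
Aziz, H. (2014). Random assignment with multi-unit demands. arXiv:1401.7700.

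\bibitem[Balbuzanov(2022)]{Balbuzanov22}
Balbuzanov, I. (2022). Constrained random matching. \emph{Journal of Economic Theory}, 203, 105472.

\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
Bogomolnaia, A., and Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2), 295--328.

\bibitem[Bogomolnaia et~al.(2017)]{BMSY17}
Bogomolnaia, A., Moulin, H., Sandomirskiy, F., and Yanovskaya, E. (2017). Competitive division of a mixed manna. \emph{Econometrica}, 85(6), 1847--1871. Extended version: arXiv:1702.00616.

\bibitem[Bojko(2020)]{Bojko20}
Bojko, M. (2020). The probabilistic serial and random priority mechanisms with minimum quotas. arXiv:2012.11028.

\bibitem[Budish and Cantillon(2012)]{BC12}
Budish, E., and Cantillon, E. (2012). The multi-unit assignment problem: Theory and evidence from course allocation at Harvard. \emph{American Economic Review}, 102(5), 2237--2271.

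\bibitem[Budish et~al.(2013)]{BCKM13}
Budish, E., Che, Y.-K., Kojima, F., and Milgrom, P. (2013). Designing random allocation mechanisms: Theory and applications. \emph{American Economic Review}, 103(2), 585--623.

\bibitem[Che and Kojima(2010)]{CK10}
Che, Y.-K., and Kojima, F. (2010). Asymptotic equivalence of probabilistic serial and random priority mechanisms. \emph{Econometrica}, 78(5), 1625--1672.

\bibitem[Echenique et~al.(2026)]{EEV26}
Echenique, F., Erlanson, A., and Vakarova, A. (2026). Fairness and incentives in combinatorial assignment. arXiv:2611.31557.

\bibitem[Fujishige et~al.(2018)]{FSZ18}
Fujishige, S., Sano, Y., and Zhan, P. (2018). The random assignment problem with submodular constraints on goods. \emph{ACM Transactions on Economics and Computation}, 6(1).

\bibitem[Hashimoto(2018)]{Hashimoto18}
Hashimoto, T. (2018). The generalized random priority mechanism with budgets. \emph{Journal of Economic Theory}, 177, 708--733.

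\bibitem[Kawase et~al.(2023)]{KSY23}
Kawase, Y., Sumita, H., and Yokoi, Y. (2023). Random assignment of indivisible goods under constraints. \emph{Proceedings of IJCAI 2023}. arXiv:2208.07666.

\bibitem[Kojima(2009)]{K09}
Kojima, F. (2009). Random assignment of multiple indivisible objects. \emph{Mathematical Social Sciences}, 57(1), 134--142.

\bibitem[Kojima and Manea(2010)]{KM10}
Kojima, F., and Manea, M. (2010). Incentives in the probabilistic serial mechanism. \emph{Journal of Economic Theory}, 145(1), 106--123.

\bibitem[Liu and Pycia(2016)]{LP16}
Liu, Q., and Pycia, M. (2016). Ordinal efficiency, fairness, and incentives in large markets. Working paper.

\bibitem[Nguyen(2026)]{Nguyen26}
Nguyen, T. (2026). What makes a market large? arXiv:2612.06241.

\bibitem[Nguyen et~al.(2025)]{NTV25}
Nguyen, T., Teytelboym, A., and Vardi, S. (2025). Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198.

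\bibitem[Sandholtz and Tai(2026)]{ST26}
Sandholtz, W., and Tai, A. (2026). Random matching with minimums. arXiv:2605.26367.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:regular}}
\label{proof:main}

We first take $d=2$ and the market of Example \ref{exa:two}. General $d$ and $O$ are treated at the end of the proof. Suppose that $r\geq1/\varepsilon$ and that $f$ is an $\varepsilon$-efficient, $\varepsilon$-symmetric, and $\frac1{100}$-strategyproof mechanism for the $r$-replica. We derive a contradiction when $\varepsilon$ is below an absolute constant.

Measure agents and seats in units of $r$. The agents have total mass $1000$, a single agent has mass at most $\varepsilon$, and the capacities are $(72,396,635,1000)$. We use only the five types
\[
\begin{array}{lll}
A:\ 1\succ4\succ3\succ2\qquad&B:\ 2\succ1\succ4\succ3\qquad&C:\ 3\succ2\succ4\succ1\\
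&W:\ 1\succ2\succ3\succ4&V:\ 2\succ3\succ4\succ1.
\end{array}
\]

\begin{defn}
Let $n_\theta$ be the mass of type $\theta$. A profile is \textbf{basic} if
\[
n_A=600,\qquad n_B+n_W=300,\qquad n_C+n_V=100,\qquad1\leq n_W\leq20,\qquad1\leq n_V\leq99.
\]
A profile of the five types is \textbf{$k$-close} if it differs from a basic profile in at most $k$ reports.

At a given profile, let $X_j^\theta$ be the total amount of object $j$ that $f$ gives to type $\theta$. Let $x_j^\theta=X_j^\theta/n_\theta$ be the average, and let $Y_j^\theta=n_\theta-X_j^\theta$ be the amount that the type lacks. Let $s_j$ be the unused capacity of $j$.
\end{defn}

We write $u\lesssim v$ if $u\leq v+K\varepsilon$ for an absolute constant $K$, and $u\approx v$ if $u\lesssim v$ and $v\lesssim u$. A statement $\min\{\cdots\}\lesssim0$ is used by splitting into cases according to which term is $\lesssim0$. Every estimate below takes a bounded number of steps. The two inductions have exact inequalities as their hypotheses, so $K$ does not grow along them.

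\begin{lem}
\label{lem:basic}
The following hold at 2-close profiles.
\begin{enumerate}
\item[(a)] $\sum_jX_j^\theta\approx2n_\theta$ for every type $\theta$.
\item[(b)] If $\theta$ prefers $j$ to $k$, then $\min\{Y_j^\theta,X_k^\theta,s_j\}\lesssim0$.
\item[(c)] If $\theta$ prefers $j$ to $k$ and $\theta'$ prefers $k$ to $j$, then $\min\{Y_j^\theta,X_k^\theta,Y_k^{\theta'},X_j^{\theta'}\}\lesssim0$.
\item[(d)] Suppose the 2-close profiles $P$ and $P'$ differ in one agent, who has type $\theta$ in $P$ and $\theta'$ in $P'$. Let $x$ and $x'$ be the averages at $P$ and $P'$. Then $x^\theta(U)\gtrsim{x'}^{\theta'}(U)-0.01$ for every upper set $U$ of $\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) is the demand constraint. The probability of an object is the difference of two upper set totals, or is itself such a total. By $\varepsilon$-symmetry, each agent of type $\theta$ therefore receives $j$ with probability within $2\varepsilon$ of $x_j^\theta$. Together with $\frac1{100}$-strategyproofness, this gives (d).

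For (b) and (c), let $t$ be the stated minimum less $2000\varepsilon$, and suppose $t>0$. Since $n_\theta\leq1000$, each agent of type $\theta$ can move probability $t/n_\theta$ from $k$ to $j$ and keep her entries in $[0,1]$. In (b), the extra amount of $j$ comes from unused capacity. In (c), each agent of type $\theta'$ also moves $t/n_{\theta'}$ from $j$ to $k$, so column sums are unchanged. Every new lottery dominates the old one, and the average gain is at least $t/1000$. Hence $t\leq1000\varepsilon$.
\end{proof}

\begin{lem}
\label{lem:accounts}
At every 2-close profile,
\begin{gather}
X_1^A+X_1^B+X_1^W\approx72,\label{eq:one}\\
Y_2^B+Y_2^W+Y_2^C+Y_2^V\approx4+X_2^A+s_2,\label{eq:two}\\
X_1^B+X_3^B+X_1^W+X_3^W+s_3\approx7+X_2^A+Y_3^C+Y_3^V,\label{eq:pool}\\
X_2^A\lesssim Y_3^A\qquad\text{and}\qquad X_3^B\lesssim Y_2^B.\label{eq:small}
\end{gather}
Moreover,
\begin{align}
s_2&\approx0\quad\text{or}\quad Y_2^B\approx Y_2^C\approx0,\label{eq:waste2}\\
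s_3&\approx0\quad\text{or}\quad X_2^A\approx Y_3^C\approx Y_3^V\approx0.\label{eq:waste3}
\end{align}
\end{lem}
\begin{proof}
Since $s_4=\sum_\theta Y_4^\theta$, Lemma \ref{lem:basic}(b) gives
\begin{equation}
\min\{Y_4^\theta,X_k^\theta\}\lesssim0\quad\text{whenever $\theta$ prefers $4$ to $k$.}\label{eq:four}
\end{equation}
Type $A$ has $Y_1^A\gtrsim528$ and $X_3^A\gtrsim1200-72-396-600=132$. Thus $s_1\approx0$ by Lemma \ref{lem:basic}(b), and $Y_4^A\approx0$ by (\ref{eq:four}). It follows that
\begin{equation}
X_1^A+X_2^A+X_3^A\approx600,\label{eq:A}
\end{equation}
which gives the first half of (\ref{eq:small}). For the second half, $X_3^B\lesssim Y_2^B+Y_4^B$ by Lemma \ref{lem:basic}(a), and either $Y_4^B\approx0$ or $X_3^B\approx0$ by (\ref{eq:four}).

Let $\theta\in\{C,V\}$. Lemma \ref{lem:basic}(c), applied to $A$ and $\theta$ with objects 1 and 3, gives $\min\{Y_3^\theta,X_1^\theta\}\lesssim0$. By (\ref{eq:four}), also $\min\{Y_4^\theta,X_1^\theta\}\lesssim0$. Since $X_1^\theta\lesssim Y_3^\theta+Y_4^\theta$, we get $X_1^\theta\approx0$ in every case. With $s_1\approx0$, this proves (\ref{eq:one}).

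Equation (\ref{eq:two}) counts the $396$ seats of object 2, using that the types other than $A$ have mass $\approx400$. Equation (\ref{eq:pool}) counts the $707$ seats of objects 1 and 3. Of these, type $A$ holds $\approx600-X_2^A$ by (\ref{eq:A}), and types $C$ and $V$ together hold $\approx100-Y_3^C-Y_3^V$.

Finally, let $(\theta,j)$ be one of $(B,2)$, $(C,2)$, $(C,3)$, $(V,3)$. Then $j$ is one of the two best objects of $\theta$, and the type holds at most $n_\theta$ of the other one. So it holds $\gtrsim Y_j^\theta/2$ of one of its two worst objects, and Lemma \ref{lem:basic}(b) gives $\min\{Y_j^\theta,s_j\}\lesssim0$. Type $A$ prefers 3 to 2, so Lemma \ref{lem:basic}(b) and (\ref{eq:small}) give $\min\{X_2^A,s_3\}\lesssim0$. This proves (\ref{eq:waste2}) and (\ref{eq:waste3}).
\end{proof}

\begin{lem}
\label{lem:upper}
At every 1-close profile:
\begin{enumerate}
\item[(a)] $x_1^\theta\lesssim0.13$ for every $\theta$;
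\item[(b)] $Y_2^B\lesssim4$, provided that $n_W\approx1$;
\item[(c)] $Y_2^C+Y_3^C\lesssim56$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) At every 2-close profile, $x_1^A\lesssim72/600=0.12$. For $\theta\neq A$, change one agent of type $\theta$ to type $A$. She could report $\theta$ instead, so Lemma \ref{lem:basic}(d) with $U=\{1\}$ gives the claim.

(b) By (\ref{eq:two}) and (\ref{eq:waste2}),
\begin{equation}
Y_2^B+Y_2^C\lesssim4+X_2^A.\label{eq:short2}
\end{equation}
We are done if $Y_2^B\approx0$ or $X_2^A\approx0$. In the remaining case, apply Lemma \ref{lem:basic}(c) to $A$ and $B$. With objects 1 and 2 it gives $X_1^B\approx0$, since $Y_1^A\gtrsim528$. With objects 3 and 2 it gives $X_3^B\approx0$, since $Y_3^A\gtrsim X_2^A$. Also $s_3\approx0$ by (\ref{eq:waste3}). The left side of (\ref{eq:pool}) is then $\lesssim2n_W\approx2$, while the right side is at least $7$. So this case does not occur.

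(c) Inequality (\ref{eq:short2}) does not depend on $n_W$. By (a), $X_1^B+X_1^W\lesssim39$, and $X_3^W\lesssim20$. Hence (\ref{eq:pool}) and (\ref{eq:waste3}) give
\[
X_2^A+Y_3^C\lesssim52+X_3^B.
\]
Add this to (\ref{eq:short2}) and use $X_3^B\lesssim Y_2^B$.
\end{proof}

Next we record what types $V$ and $W$ can secure by imitating the other types.

\begin{lem}
\label{lem:lower}
At every basic profile:
\begin{enumerate}
\item[(a)] $x_1^W\gtrsim0.045$;
\item[(b)] if $n_W=1$, then $x_2^V\gtrsim0.976$ and $x_2^W\gtrsim0.846$;
\item[(c)] if $n_V=1$, then $x_1^W+x_3^W\gtrsim0.42$ and $x_3^W\gtrsim0.29$.
\end{enumerate}
\end{lem}
\begin{proof}
Each part applies Lemma \ref{lem:basic}(d) to a deviation that leads to a 1-close profile.

(a) Let an agent of type $W$ report $A$. At the new profile, (\ref{eq:one}) and Lemma \ref{lem:upper}(a) give $x_1^A\gtrsim(72-39)/600=0.055$. Take $U=\{1\}$.

(b) Let an agent of type $V$ or $W$ report $B$. At the new profile, Lemma \ref{lem:upper}(b) gives $x_2^B\gtrsim1-4/299>0.986$. Taking $U=\{2\}$ for $V$ and $U=\{1,2\}$ for $W$, we get $x_2^V\gtrsim0.976$ and $x_1^W+x_2^W\gtrsim0.976$. Now use $x_1^W\lesssim0.13$.

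(c) Let an agent of type $W$ report $C$. At the new profile, Lemma \ref{lem:upper}(c) gives $x_2^C+x_3^C\gtrsim2-56/99>1.43$. Taking $U=\{1,2,3\}$, we get $x_1^W+x_2^W+x_3^W\gtrsim1.42$. Now use $x_2^W\leq1$ and $x_1^W\lesssim0.13$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}.}]
Fix a basic profile $P^*$ with $n_V=n_W=1$. We reach it along two paths of basic profiles.

\medskip
\noindent\textit{Path 1.} Starting from $P^*$, change a mass $98$ of agents from $C$ to $V$. Then change them back one at a time. Throughout, $n_W=1$. We claim that every profile on the way back satisfies
\begin{equation}
Y_2^C+Y_2^V\leq3.5.\tag{L}\label{eq:L}
\end{equation}
At the first profile, $n_C=1$ and $n_V=99$. By Lemma \ref{lem:lower}(b), the left side is $\lesssim1+99(0.024)<3.4$, so (\ref{eq:L}) holds.

Suppose that (\ref{eq:L}) holds at some profile on the path. Since $Y_2^W\lesssim0.154$, equation (\ref{eq:two}) gives $Y_2^B\gtrsim4-3.5-0.154>0.3$. Type $W$ has $Y_1^W\gtrsim0.87$ and $X_2^W\gtrsim0.846$. Lemma \ref{lem:basic}(c), applied to $W$ and $B$ with objects 1 and 2, therefore gives
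\begin{equation}
X_1^B\approx0.\label{eq:low}
\end{equation}
We also have $X_3^B\lesssim Y_2^B\lesssim4$ and $X_1^W+X_3^W\lesssim2$. So (\ref{eq:pool}) gives $s_3\gtrsim1$, and (\ref{eq:waste3}) gives $x_3^V\approx1$. By Lemma \ref{lem:lower}(b), $x_2^V+x_3^V\gtrsim1.976$.

At the next profile, one agent has changed from $V$ to $C$. Lemma \ref{lem:basic}(d) with $U=\{2,3\}$ shows that there $x_2^C+x_3^C\gtrsim1.966$, and hence $x_2^C\gtrsim0.966$. Lemma \ref{lem:lower}(b) gives $x_2^V\gtrsim0.976$ there as well. Thus $Y_2^C+Y_2^V\lesssim100(0.034)=3.4$, which implies (\ref{eq:L}).

By induction, (\ref{eq:L}) holds at $P^*$. Therefore so does (\ref{eq:low}).

\medskip
\noindent\textit{Path 2.} Starting from $P^*$, change a mass $19$ of agents from $B$ to $W$. Then change them back one at a time. Throughout, $n_V=1$. We claim that every profile on the way back satisfies
\begin{equation}
X_1^B+X_1^W+X_3^W\geq8.2.\tag{H}\label{eq:H}
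\end{equation}
At the first profile, $n_W=20$. By Lemma \ref{lem:lower}(c), the left side is $\gtrsim20(0.42)=8.4$, so (\ref{eq:H}) holds.

Suppose that (\ref{eq:H}) holds at some profile on the path. Type $W$ prefers 2 to 3 and has $X_3^W\gtrsim0.29$, while types $A$ and $C$ prefer 3 to 2. By Lemma \ref{lem:basic}(c), either $Y_2^W\approx0$, or
\[
\min\{Y_3^A,X_2^A\}\lesssim0\qquad\text{and}\qquad\min\{Y_3^C,X_2^C\}\lesssim0.
\]
Consider the second case. By (\ref{eq:small}), $X_2^A\approx0$. By Lemma \ref{lem:upper}(c), $X_2^C\gtrsim99-56=43$, so $Y_3^C\approx0$. Since $Y_3^V\leq1$, the right side of (\ref{eq:pool}) is $\lesssim8$, contradicting (\ref{eq:H}). Thus $x_2^W\approx1$. By Lemma \ref{lem:lower}(a), $x_1^W+x_2^W\gtrsim1.045$.

At the next profile, one agent has changed from $W$ to $B$. Lemma \ref{lem:basic}(d) with $U=\{1,2\}$ shows that there $x_1^B+x_2^B\gtrsim1.035$, and hence $x_1^B\gtrsim0.035$. Since $n_B\geq280$, we get $X_1^B\gtrsim9.8$, which implies (\ref{eq:H}).

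By induction, $X_1^B\gtrsim9.8$ at $P^*$. This contradicts (\ref{eq:low}) and proves the theorem for $d=2$ and $|O|=4$.

\medskip
\noindent\textit{General $d$ and $O$.} Write $O=O_0\cup O_1\cup\{2,3,4\}$, where $|O_0|=d-2$ and $|O_1|=\ell=|O|-d-1\geq1$. The market has $1000\ell$ agents. Each object in $O_1$ has capacity $72$. Objects 2 and 3 have capacities $396\ell$ and $635\ell$. Object 4 and each object in $O_0$ have capacity $1000\ell$. In the $r$-replica, measure mass in units of $\ell r$.

Each of the five types ranks $O_0$ first, in a fixed order, and then follows its earlier ranking with the block $O_1$, in a fixed order, in place of object 1. An amount of ``object 1'' now means a total over $O_1$. The four capacities are then as before. After Lemma \ref{lem:basic}, the argument used only that lemma, these capacities, and the bound of one on each agent's probability of objects 2, 3, and 4. (The bound $X_1^B\leq n_B$ used in Lemma \ref{lem:accounts} follows from $X_1^B\leq72$.) So it suffices to check Lemma \ref{lem:basic} with absolute constants.

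An agent whose total on $O_0$ is $d-2-t$ can move probability $t$ from other objects into $O_0$, and she gains $t$. All agents can do this at once. Hence the average shortfall on $O_0$ is at most $\varepsilon$. Each type has mass at least $1/2$, so by $\varepsilon$-symmetry every agent's shortfall is at most $2001\varepsilon$. This gives (a). A total over $O_1$ is an upper set total or a difference of two, so it is still within $2\varepsilon$ of its average over the type. Adding $O_0$ to an upper set of the four-object ranking gives an upper set of the full ranking, and (d) follows.

For (b) and (c), agents who give up object 1 release any part of their holdings in $O_1$. The released or unused amounts are divided equally among the agents who receive object 1. Each receiver's total on $O_1$ stays at most one, so each of her entries does too. Because $O_1$ is ranked consecutively, each move is a dominance improvement whose gain is the amount moved. The proofs of (b) and (c) therefore apply unchanged.
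\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:regular}.}]
Take $\varepsilon\leq1/300$ small enough for the preceding proof, and suppose $f$ has the three properties. Then $f$ is $\varepsilon$-symmetric. Strategyproofness was used only for Lemma \ref{lem:basic}(d), where the deviating agent $i$ shares her true ranking with some other agent $k$. Let $U$ be an upper set of this ranking, and let $P'$ be the profile after $i$ deviates from $P$. Envy freeness at $P'$, regularity, and envy freeness at $P$ give
\[
f_i(P')(U)\leq f_k(P')(U)+\varepsilon\leq f_k(P)(U)+2\varepsilon\leq f_i(P)(U)+3\varepsilon.
\]
So Lemma \ref{lem:basic}(d) holds, and we reach the same contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:whole}}
\label{proof:whole}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:whole}.}]
First let $d=2$ and $O=\{a_1,a_2,b_1,b_2,z,z'\}$. Fix an integer $h\geq3/\delta$, and let $q=10h$. The market has $2(q+1)$ agents. Each $a_s$ has capacity $q-1$, each $b_s$ has capacity $2$, and each of $z$ and $z'$ has a seat for every agent. Take $r>3$ large enough that
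\begin{equation}
\frac{(q-1)r}{qr+h+1}\geq1-\frac2q\qquad\text{and}\qquad\frac h{r-3}<\frac1q.\label{eq:large}
\end{equation}
Throughout, $\{s,t\}=\{1,2\}$. For $w_1,w_2\in\{1,2\}$, consider the profile with the following agents for each $s$:
\[
\begin{array}{c|l|l}
\text{type}&\text{ranking}&\text{number}\\ \hline
A_s&a_s\succ z\succ b_t\succ z'\succ\cdots&qr\\
B_s&b_s\succ a_s\succ z\succ z'\succ\cdots&h+1-w_s\\
W_s&a_s\succ b_s\succ z\succ z'\succ\cdots&w_s\\
V_s&b_s\succ z\succ z'\succ\cdots&r-h-2
\end{array}
\]
The two remaining agents rank $z\succ z'\succ\cdots$. Unlisted objects follow in a fixed order.

\medskip
\noindent\textit{Step 1: Notation.} Consider an SD efficient and envy free allocation at such a profile. Agents of the same type receive the same lottery. Since $z$ and $z'$ have room for everyone, efficiency implies that no one receives an object she ranks below $z'$, and that types $A_s$ and $V_s$ receive $z$ for sure.

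By envy freeness, types $A_s$ and $W_s$ receive $a_s$ with a common probability $\alpha_s$, and type $B_s$ receives it with some probability $\beta_s\leq\alpha_s$. Types $B_s$ and $V_s$ receive $b_s$ with a common probability $\varphi_s$. Let $y_s$ be the probability that $W_s$ receives $b_s$. Let $\psi_s\leq1$ be the total of type $A_t$ on $\{a_t,b_s\}$. Types $B_s$ and $W_s$ have the same two best objects, so
\begin{equation}
\alpha_s+y_s=\beta_s+\varphi_s.\label{eq:toptwo}
\end{equation}
The capacity of $a_s$ gives $\alpha_s\leq1-1/q$. Hence $a_s$ is exhausted by efficiency, and (\ref{eq:large}) gives $\alpha_s\geq1-2/q$.

\medskip
\noindent\textit{Step 2: Counting seats.} Let $E_s=(h+1-w_s)\beta_s+w_s\alpha_s\leq h+1$ be the amount of $a_s$ held by types $B_s$ and $W_s$. The objects $a_t$ and $b_s$ have $(q+1)r$ seats together, while types $A_t$, $B_s$, $W_s$, and $V_s$ contain $(q+1)r-1$ agents. Therefore
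\begin{equation}
qr(1-\psi_s)+(r-1-w_s)(1-\varphi_s)+w_s(1-y_s)\geq E_t-1,\label{eq:count}
\end{equation}
with equality if $b_s$ is exhausted. By efficiency, $b_s$ is exhausted if $y_s<1$ or $\varphi_s<1$. The terms on the left are nonnegative, so
\begin{equation}
y_s<1\quad\Longrightarrow\quad w_s(1-y_s)\leq E_t-1.\label{eq:imp1}
\end{equation}
Likewise, $\varphi_s<1$ implies $1-\varphi_s\leq h/(r-3)<1/q$. Thus $\varphi_s>\alpha_s$ in every case, and (\ref{eq:toptwo}) gives $y_s>0$.

Suppose that $\beta_s>0$. If $\varphi_s<1$, an agent of type $B_s$ could give some $a_s$ to an agent of type $W_s$ in exchange for $b_s$, and both would gain. Hence $\varphi_s=1$. Type $V_s$ then holds $b_s$ and $z$ for sure. Type $A_t$ does not envy $V_s$ on the upper set $\{a_t,z,b_s\}$, so $\psi_s=1$. Now (\ref{eq:toptwo}) and (\ref{eq:count}) give
\begin{equation}
\beta_s>0\quad\Longrightarrow\quad E_t\leq1+w_s(\alpha_s-\beta_s).\label{eq:imp2}
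\end{equation}

\medskip
\noindent\textit{Step 3: The truthful profile.} Let $w_1=w_2=1$. If $\beta_2>0$, then (\ref{eq:imp2}) gives $h\beta_1\leq E_1\leq2$. So at least one of $\beta_1$ and $\beta_2$ is at most $2/h$. The two cases are symmetric, and we suppose $\beta_1\leq2/h$. Let $i$ be an agent of type $B_1$. Her total on $\{b_1,a_1\}$ is at most $1+2/h$.

\medskip
\noindent\textit{Step 4: The misreport.} Let $i$ report $W_1$, so that $w_1=2$ and $w_2=1$. All quantities now refer to this profile. Suppose $\beta_2>0$. Then (\ref{eq:imp2}) gives
\[
(h-1)\beta_1+\beta_2\leq1+\alpha_2-2\alpha_1\leq4/q.
\]
In particular, $\beta_1\leq4/q$ and $E_2=h\beta_2+\alpha_2\leq1.4$. By (\ref{eq:imp1}), $y_1\geq0.8$. By (\ref{eq:toptwo}),
\[
\beta_1\geq\alpha_1+y_1-1\geq0.8-2/q>4/q,
\]
a contradiction. Hence $\beta_2=0$, so $E_2=\alpha_2<1$, and (\ref{eq:imp1}) gives $y_1=1$.

Agent $i$ thus receives $b_1$ for sure and $a_1$ with probability at least $1-2/q$. By efficiency, her remaining probability is on $z$. Her totals on her best one, two, and three objects are $1$, at least $2-2/q$, and $2$. This lottery dominates her truthful one, and her gain is at least $1-2/q-2/h\geq1-\delta$.

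\medskip
For general $d$ and $O$, add $d-2$ objects with a seat for every agent, and let everyone rank them first. Give any further objects capacity one in the original market, and let everyone rank them last. Efficiency assigns the former to everyone and the latter to no one, so the argument is unchanged.
\end{proof}

\subsection{Proof of Proposition \ref{prop:positive}}
\label{proof:positive}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:positive}.}]
Let $N$, $m$, and $c$ refer to the $r$-replica, and first take $d=1$. Define
\[
\rho(S)=\min\{c(S),\,N-m(O\setminus S)\}=m(S)+\min\{c(S)-m(S),\,N-m(O)\}.
\]
The second expression shows that $\rho$ is submodular. Its values are multiples of $r$, and $\rho(O)=N$. Call $S$ tight when total consumption from $S$ equals $\rho(S)$. In MPS, each agent eats her favorite open object at unit speed over $[0,1]$, and an object closes once it belongs to a tight set. By submodularity, the set of closed objects is always tight. This mechanism is SD efficient, envy free, and weak strategyproof \citep[Theorem 1]{ST26}.

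Fix a profile and a misreport by one agent. Let $\tau_1<\cdots<\tau_L=1$ be the closing times in the truthful run, so $L\leq|O|$. Let $S_l$ be the set closed by time $\tau_l$, with $S_0=\emptyset$, and let $\kappa=1/(r-1)$. We show by induction on $l$ that in the manipulated run, all of $S_l$ closes by time $t=\tau_l+l\kappa$.

Suppose not. Then $t<1$, and the set $T$ closed at time $t$ in the manipulated run contains $S_{l-1}$ but not $S_l$. Let $Z=S_l\setminus T$. Let $e$ be total consumption from $Z$ in the truthful run, and let $e'$ be total consumption from $Z$ up to time $t$ in the manipulated run. In the latter run, $T$ is tight at time $t$ and $T\cup S_l$ is not. In the former, $S_l$ is tight at time $\tau_l$. Hence
\begin{equation}
e'<\rho(T\cup S_l)-\rho(T)\leq\rho(S_l)-\rho(S_l\cap T)\leq e.\label{eq:eat}
\end{equation}
The second term is a positive multiple of $r$. So $e\geq r$, and at least $r$ agents eat from $Z$ in the truthful run.

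All objects in $Z$ close at time $\tau_l$ in that run. Each of these agents therefore eats a single $j\in Z$, over some interval $[\sigma,\tau_l)$. The objects she prefers to $j$ lie in $S_{l-1}$ and close by time $\sigma$. In the manipulated run they close by time $\sigma+(l-1)\kappa$, while $j$ is open until time $t$. Unless she is the deviator, she thus eats at least $\kappa$ more of $j$. The deviator's consumption from $Z$ falls by at most one. Therefore $e'\geq e-1+(r-1)\kappa=e$, contradicting (\ref{eq:eat}).

A truthful agent eats from an upper set $U$ until all of $U$ has closed. A misreport delays this time by at most $|O|\kappa$, which bounds her gain. (If repeated copies are allowed and time runs to $d$, replace $N$ by $dN$ in $\rho$. Then at least $r/d$ agents eat from $Z$ and the deviator's consumption falls by at most $d$, so $\kappa=d^2/(r-d)$ works.)

Now let $d=|O|-1$. The map $\nu_{ij}=1-\mu_{ij}$ is a bijection from random allocations to unit demand random allocations with minimums $N-c_j$ and capacities $N-m_j$. These quotas are multiples of $r$, and objects with capacity zero can be deleted. For every set $U$,
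\[
\mu_i(U)=|U|-1+\nu_i(O\setminus U).
\]
Complements of proper upper sets are the proper upper sets of the reversed ranking. So the map preserves all gains once rankings are reversed. Running MPS on the reversed rankings and mapping back gives a mechanism with the same four properties.
\end{proof}

\section{Relation to minimums probabilistic serial}
\label{sec:MPS}

For general $d$, MPS lets an agent eat an object as long as the resulting partial allocation can still be completed to a random allocation. The envy freeness proof in \citet{ST26} uses that an object is open to all agents or to none. This is true for $d=1$. For $d\geq2$, an agent who has eaten a full unit of an object must leave it while others may still enter.

\begin{example}
Let $d=2$ and $O=\{a,b,c\}$. There are $2r$ agents, no minimums, and capacities $(2r,r,2r)$. Half of the agents rank $a\succ b\succ c$, and the other half rank $b\succ a\succ c$.

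Over $[0,1]$, the first group eats $a$ and the second group exhausts $b$. Over $[1,2]$, the first group eats $c$ and the second eats $a$. The final matrix is feasible, so no constraint interrupts this schedule. The first group receives $\{a,c\}$ and strictly prefers the second group's $\{a,b\}$. Thus MPS is not envy free in any replica.

If an agent in the first group reports $b\succ a\succ c$, she receives $b$ with probability $r/(r+1)$ and still receives $a$ for sure. Her gain tends to one as $r$ grows.
\end{example}

Here $d=|O|-1$, so the mirror image of MPS in Proposition \ref{prop:positive} removes the envy and makes the gain vanish. Theorem \ref{thm:main} shows that for $2\leq d\leq|O|-2$, no efficient mechanism can do both in every market.

\end{document}
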